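# Tipping points and the evolution of noisy learning in large groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Errors can pay when they change what others do. Couto, Santos and Hilbe showed that, for this reason, selection can keep the payoff sensitivity of learners finite in groups of two or three. We ask whether it can do so in large groups, where one player seems to have no influence. We consider symmetric two-strategy games whose payoffs converge to Lipschitz functions of the share of cooperators, with no indifference at share one half. Fitness is the stationary payoff of introspection dynamics, and mutations are rare and small. We prove that, as groups grow, singular sensitivities can accumulate only at infinity or at tipping points, where the group's long-run behavior jumps. At a tipping point between two phases, an explicit inequality decides, apart from the case of equality, whether the rise in sensitivity stops. If it does, the group spends a positive fraction of its time in each phase, and every learner remains pivotal. Groups playing pairwise games have no tipping points. In contrast, majority public goods games with suitable costs have finite evolutionarily stable sensitivities, or branching points, in all sufficiently large groups.

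## Introduction

People who learn from experience do not always choose the better option. Models of learning describe this imprecision by a payoff sensitivity $\beta$. Choices are random at $\beta=0$ and approach best responses as $\beta$ grows.

Couto, Santos and Hilbe [1] treat $\beta$ as a heritable trait of players who learn by introspection [2, 3]. They find that its evolution can end at a finite value, or branch, even though precision is free. A noisy learner loses by making mistakes, but may gain more from the co-player's reaction. They note that this advantage could weaken in larger groups, and show that it persists with three players.

Here we ask what remains of it when the group size $N$ tends to infinity. A simple argument suggests that nothing does. The cost of a player's mistakes does not shrink with $N$, whereas their effect on anyone else's incentives vanishes.

For the class of two-strategy games specified below, we show that this argument is correct at every fixed sensitivity except the tipping points. At a tipping point, the group can alternate between two collective states, and one learner changes their odds by a factor that does not tend to one. Tipping points are exceptional parameter values, but an evolving population does not need to start near one. Selection for precision carries it there. We determine when the population is then held at a two-phase tipping point, how it divides its time between the phases, and whether it is stable or branches.

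The main obstacle is that a single mutant generally makes the learning process irreversible. Moreover, the mutant's effect is invisible on the exponential scale used in equilibrium selection. We therefore construct the stationary distribution with one mutant exactly, with bounds that are uniform in $N$. All proofs are in **Materials and Methods**.

## Model and results

### The short-run dynamics

An infinite population is divided at random into groups of size $N$. Players either cooperate ($a=1$) or defect ($a=0$). A player with $k$ cooperating co-players earns $f_a^N(k)$. We write $\Delta_k=f_1^N(k)-f_0^N(k)$ and $\sigma(t)=1/(1+e^{-t})$.

Each player revises at rate one. A player with sensitivity $\beta$ switches with probability $\sigma(\beta\cdot\text{gain from switching})$. Hence the player cooperates after a revision with probability $\sigma(\beta\Delta_k)$, whatever the previous action.

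If everyone has sensitivity $x$, the process is reversible. By detailed balance, the number $K$ of cooperators has the familiar stationary law [3, 4, 5]

$$\mu_K\propto\binom NK e^{x\Phi_K},\qquad \Phi_K=\sum_{k<K}\Delta_k. \tag{1}$$

**Standing assumption for large groups.** There are Lipschitz functions $f_0,f_1$ on $[0,1]$ such that $\max_k|f_a^N(k)-f_a(k/N)|\to0$, and $\Delta=f_1-f_0$ satisfies $\Delta(1/2)\ne0$.

For a share $z$ of cooperators, define the potential, the entropy and the mean payoff by

$$F(z)=\int_0^z\Delta,\qquad S(z)=-z\log z-(1-z)\log(1-z),\qquad W(z)=f_0(z)+z\Delta(z).$$

We call the global maximizers of $\psi_x=xF+S$ the *phases* at $x$. Under (1), $K/N$ concentrates on them. We call $x$ a *tipping point* if it has two phases with different values of $F$. In the language of physics, this is a first-order transition.

Every phase satisfies $z=\sigma(x\Delta(z))$. If the group stayed at $z$, a player's marginal gain from a higher sensitivity would be

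$$v(z)=z(1-z)\Delta(z)^2 .$$

This is positive at every phase, because $\Delta(z)=0$ would force $z=1/2$.

### The long-run dynamics

Let $\Pi_x^N(y)$ be the stationary payoff of a mutant with sensitivity $y$ among $N-1$ residents with sensitivity $x$. As in [1, 6], the mutant invades if $\Pi^N_x(y)>\Pi^N_x(x)$, and the trait moves in the direction of the selection gradient

$$D_N(x)=\partial_y\Pi_x^N(y)\big|_{y=x}.$$

A zero of $D_N$ is a *singular point*. It is *convergence stable* if $D_N'<0$ there. Such a point is *evolutionarily stable* if $\partial_y^2\Pi^N<0$, and a *branching point* if $\partial_y^2\Pi^N>0$. We write $x_N^\dagger$ for the smallest singular point, with $x_N^\dagger=\infty$ if there is none.

The gradient can be computed for every $N$. Put $p_k=\sigma(x\Delta_k)$ and $q_k=1-p_k$. For a vector $\varphi=(\varphi_0,\dots,\varphi_{N-1})$, let $g=G_N\varphi$ be the solution of

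$$[(N-K)p_K+Kq_{K-1}]\,g_K=(N-K-1)p_Kg_{K+1}+(K-1)q_{K-1}g_{K-1}+p_K\varphi_K+q_{K-1}\varphi_{K-1} \tag{2}$$

for $1\le K\le N-1$, with $g_0=g_N=0$. Let $W_K$ be the group's mean payoff when $K$ players cooperate.

**Proposition 1.** *For every $N\ge2$ and every symmetric two-strategy game,*

$$D_N(x)=\operatorname{Cov}_\mu\!\Big(W_K,\frac{\Phi_K}N\Big)+\mathbb E_\mu\Big[\frac KN\Big(1-\frac KN\Big)\big(f_1^N(K-1)-f_0^N(K)\big)(G_N\Delta)_K\Big]. \tag{3}$$

The first term is the mutant's effect on the state of the group. The second is its effect on its own role within that state. For the two-player snowdrift example of [1], expression (3) vanishes at $x\approx5.58$, the value reported there.

### Selection in large groups

Away from tipping points, only the second term of (3) survives.

**Theorem 1.** *Suppose that $x\ge0$ is not a tipping point and $x_N\to x$. Then $D_N(x_N)\to v(z)>0$, where $z$ is any phase at $x$. Hence every finite accumulation point of singular points, as $N\to\infty$, is a tipping point.*

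Now let $x_c$ be a tipping point with exactly two phases, labeled so that $F(z_1)<F(z_2)$. The group is near $z_1$ just below $x_c$ and near $z_2$ just above it. Put $v_i=v(z_i)$ and

$$L=F(z_2)-F(z_1)=\frac{S(z_1)-S(z_2)}{x_c},\qquad \Lambda=L\,\big(W(z_1)-W(z_2)\big).$$

If the group spends a fraction $w$ of its time near $z_1$, the gradient converges to

$$J(w)=wv_1+(1-w)v_2-\Lambda w(1-w).$$

The last term is the price a more sensitive learner pays for pushing the whole group toward $z_2$. We call $x_c$ a *trap* if

$$\boxed{\ \Lambda>\big(\sqrt{v_1}+\sqrt{v_2}\big)^2.\ } \tag{4}$$

In that case $J$ has two roots $0<w_-<w_+<1$.

**Theorem 2.** *Let $x_c$ be a tipping point with exactly two phases. There is an interval $I$ around $x_c$ such that the following hold for all large $N$.*

*(a) If the reverse of (4) holds strictly, then $D_N>0$ on $I$.*

*(b) If (4) holds, then $I$ contains exactly two singular points $x_N^*<x_N^{**}$. The first is convergence stable and the second is repelling. Both tend to $x_c$, and*

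$$N(x_N^{**}-x_N^*)\to\frac1L\log\frac{w_+(1-w_-)}{w_-(1-w_+)}.$$

*At $x_N^*$, the law of $K/N$ converges to the law with mass $w_+$ at $z_1$ and mass $1-w_+$ at $z_2$.*

In particular, if the first tipping point is a trap, then $x_N^\dagger\to x_c$. A population that starts with random behavior then evolves to a sensitivity at which the share of cooperators obeys no law of large numbers.

Evolutionary stability also depends on the path between the phases. Let $p(z)=\sigma(x\Delta(z))$ and $b(z)=p(z)-z$. Let $Z_t(z)$ solve $\dot Z=b(Z)$ with $Z_0=z$, and define

$$G\varphi(z)=\int_0^\infty e^{-t}\varphi(Z_t(z))\,dt .$$

At $x=x_c$, set

$$Q=\int_{z_2}^{z_1}\big[(1-2p)\Delta^2+2b\,\Delta\,G\Delta\big]\,dz. \tag{5}$$

We show that, in the limit of large groups, one mutant with sensitivity $x+\delta$ multiplies the odds of $z_1$ against $z_2$ by

$$\exp\big(-L\delta+\tfrac12Q\delta^2+O(\delta^3)\big). \tag{6}$$

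**Theorem 3.** *At a trap, put $w_1=w_+$, $w_2=1-w_+$ and $\bar v=w_1v_1+w_2v_2$. Then $\partial_y^2\Pi_x^N(y)$, evaluated at $x=y=x_N^*$, converges to*

$$\Gamma=\frac{\bar v}{L}\big[Q+(w_2-w_1)L^2\big]-2Lw_1w_2(v_1-v_2)+\sum_{i=1,2}w_iv_i(1-2z_i)\Delta(z_i). \tag{7}$$

*If $\Gamma>0$, then $x_N^*$ is a branching point for large $N$. If $\Gamma<0$, it is evolutionarily stable for large $N$, and it resists all mutants within a distance that does not depend on $N$.*

### Pairwise games

Suppose each player uses one action against all co-players and earns the average payoff of the $2\times2$ game of [1]. Then $f_1(z)=z-B(1-z)$ and $f_0(z)=(1-A)z$.

**Corollary 1.** *If $A\ne B$, there is no tipping point, and $x_N^\dagger\to\infty$.*

Thus, for these prisoner's dilemma, snowdrift, stag-hunt and harmony games, all singular points leave every bounded range as the learning group grows.

### Beyond pairwise games

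Interactions among three players already change this conclusion. We consider threshold public goods games [7] under majority rule. A team of $d=2m+1\ge3$ players succeeds if most of its members cooperate. Success gives each member a benefit of one, and cooperation costs $c>0$. Each player earns the average payoff over all teams in the group that contain that player. The team size $d$ is fixed as $N\to\infty$.

Let $P(z)$ be the probability that a binomial$(d,z)$ variable exceeds $m$, and put $c_0=\max_{0<z\le1}P(z)/(dz)$.

**Theorem 4.** *Consider the majority game with odd team size $d\ge3$.*

*(a) If $c\le c_0$, then $x_N^\dagger\to\infty$.*

*(b) If $c>c_0$ is sufficiently close to $c_0$, the first tipping point $x_c$ is a trap, and $x_N^\dagger\to x_c$. For large $N$, the point $x_N^\dagger$ is a branching point if $d=3$, and it is evolutionarily stable if $d\ge71$.*

*(c) Let $d=3$, so that $c_0=3/8$. For every $c\in(3/8,1/2)$ there is exactly one tipping point, and it is a trap. A trap also exists for all $c>1/2$ sufficiently close to $1/2$, although defection is then strictly dominant.*

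The bound 71 is not optimized. As a numerical illustration, take $d=3$ and $c=0.4$. Then $x_c\approx32.8$, $z_1\approx0.69$, $z_2\approx2\cdot10^{-6}$ and $w_+\approx0.986$. At the singular point, players in large groups earn about $0.49$. With a slightly higher sensitivity they would earn almost nothing. Selection on individuals stops raising the sensitivity just before cooperation collapses.

## Discussion

In large groups, the strategic value of noise is concentrated at tipping points. A noisier learner favors the phase with higher entropy. If that phase pays sufficiently well, the gain outweighs the cost of the learner's mistakes.

The model and the discovery of finite singular points are due to Couto, Santos and Hilbe [1]. Earlier, Szabó, Szolnoki and Vukov simulated the evolution of noise in imitation on lattices [8]. Wolpert and colleagues showed that lower rationality can benefit a player in two-player logit equilibria [9]. For unequal learners, explicit stationary distributions were known for two players and for additive games [1–3, 10]. In additive games, players do not affect each other's incentives. Lemma 1 below treats one nearby mutant in an arbitrary symmetric two-strategy game of any size.

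The idea that adaptation can tune a system to a phase transition also has precedents. Hidalgo and colleagues obtain criticality from selection for accurate representations [11]. Lesmana and colleagues find that learning temperatures approach the edge of ergodicity breaking when the least fit agents of a spin-glass game are replaced [12]. Di Santo and colleagues introduced self-organized bistability, in which driving and dissipation hold a system at a first-order transition [13]. Theorem 2 derives such bistability from selection on individual payoffs and gives its threshold. It also contrasts with results showing that noise makes most players in a large game negligible [14].

Our analysis has limits. Stationary payoffs presuppose that learning lasts long enough for the group to visit both phases, which is demanding for large $N$. The interval of negative selection has width of order $1/N$, so the assumption of small mutations matters. We do not treat polymorphic populations, including those that arise after branching, or sensitivities that diverge with $N$. Theorem 2 leaves open equality in (4) and tipping points with more than two phases.

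## Materials and Methods

Norms are supremum norms. Statements about limits in $N$ also apply along subsequences.

### The stationary distribution with one mutant

A state is a pair $(K,a)$, where $a$ is the mutant's action and $K$ counts all cooperators. We write $k=K-a$. When $y=x$, the generator $\mathcal L$ is reversible with respect to the law, again denoted $\mu$, under which $K$ follows (1) and $\mu(a=1\mid K)=K/N$. This law also satisfies $\mu(a=1\mid k)=p_k$.

Equation (2) expresses $g_K$ as a weighted average of its neighbors and of $\varphi_K,\varphi_{K-1}$, with positive weight on the latter. Evaluating it where $|g_K|$ is largest shows that it has a unique solution and that $\|G_N\varphi\|\le\|\varphi\|$. Define

$$R_N\varphi(K,a)=\frac1N\sum_{j<K}\varphi_j+\Big(a-\frac KN\Big)(G_N\varphi)_K,$$

$$(T_N\varphi)_k=p_k\,R_N\varphi(k+1,1)+q_k\,R_N\varphi(k,0).$$

Both operators have norm at most 2. For $y=x+\delta$, put

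$$\varepsilon_k=\frac{\sigma(y\Delta_k)-p_k}{p_kq_k}=\frac{e^{\delta\Delta_k}-1}{1+p_k(e^{\delta\Delta_k}-1)}=\delta\Delta_k+\tfrac12\delta^2(1-2p_k)\Delta_k^2+O(\delta^3). \tag{8}$$

For complex $\delta$ with $|\delta|\max_k|\Delta_k|\le1/10$, we have $\|\varepsilon\|\le1/8$. The equation $\varphi=\varepsilon(1+T_N\varphi)$, with pointwise multiplication, then has the solution

$$\varphi=\sum_{j\ge0}(\varepsilon T_N)^j\varepsilon,\qquad \|\varphi\|\le1/6. \tag{9}$$

**Lemma 1.** *For real $\delta$ in this range, the stationary law with one mutant is proportional to $h\mu$, where $h=1+R_N\varphi$ and $\varphi$ is given by (9).*

*Proof.* We first show that, for every vector $\varphi$,

$$\mathcal L R_N\varphi\,(K,a)=-(a-p_k)\varphi_k. \tag{10}$$

Write $r_K^a=R_N\varphi(K,a)$ and $g=G_N\varphi$. Omitting terms with coefficient zero,

$$\mathcal Lr(K,1)=(N-K)p_K(r^1_{K+1}-r^1_K)+q_{K-1}\big[(K-1)r^1_{K-1}+r^0_{K-1}-Kr^1_K\big],$$

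$$\mathcal Lr(K,0)=p_K\big[(N-K-1)r^0_{K+1}+r^1_{K+1}-(N-K)r^0_K\big]+Kq_{K-1}(r^0_{K-1}-r^0_K).$$

Average these expressions with weights $K/N$ and $1-K/N$. With $\bar r_K=N^{-1}\sum_{j<K}\varphi_j$, the result is

$$(N-K)p_K(\bar r_{K+1}-\bar r_K)+Kq_{K-1}(\bar r_{K-1}-\bar r_K)=\Big(1-\frac KN\Big)p_K\varphi_K-\frac KNq_{K-1}\varphi_{K-1}.$$

For $0<K<N$, their difference is, by (2),

$$p_K\big[(N-K-1)g_{K+1}-(N-K)g_K\big]+q_{K-1}\big[(K-1)g_{K-1}-Kg_K\big]=-p_K\varphi_K-q_{K-1}\varphi_{K-1}.$$

The right side of (10) has the same average and the same difference. This proves (10).

Changing the mutant's sensitivity adds $p_kq_k\varepsilon_k$ to its rate of switching to cooperation, and subtracts the same amount from the reverse rate. By reversibility of $\mathcal L$, a measure $h\mu$ is therefore stationary exactly when

$$\mathcal Lh(K,a)+(a-p_k)\,\varepsilon_k\big[p_kh(k+1,1)+q_kh(k,0)\big]=0.$$

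For $h=1+R_N\varphi$, the bracket equals $1+(T_N\varphi)_k$. The equation thus follows from (9) and (10). Finally, $|h-1|\le1/3$, and the chain is irreducible. ∎

Let $\pi=f_a^N(k)$ be the mutant's payoff. By Lemma 1,

$$\Pi_x^N(x+\delta)=\mathbb E_\mu[h\pi]\,/\,\mathbb E_\mu[h]. \tag{11}$$

Under the standing assumption, the right side is holomorphic and uniformly bounded on a disc in $\delta$ that depends on neither $N$ nor $x$.

*Proof of Proposition 1.* Since $h=1+\delta R_N\Delta+O(\delta^2)$, we have $D_N=\operatorname{Cov}_\mu(\pi,R_N\Delta)$. Conditioning on $K$ gives (3). ∎

### The large-group limit

We use three facts about phases.

**(P1)** A limit of phases is a phase, also when $F$ varies continuously with a parameter. This follows from continuity of $\psi$.

**(P2)** If $z$ is a phase at $x$ and $z'$ is a phase at $x'>x$, then $F(z)\le F(z')$ and $S(z)\ge S(z')$. Adding the two optimality inequalities gives the first claim. The second follows from $S(z)-S(z')\ge x(F(z')-F(z))$.

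**(P3)** If $x_N\to x$, every weak limit of the law of $K/N$ is supported on the phases at $x$. Indeed, Stirling's formula gives $\mu_K\propto\exp(N\psi_x(K/N)+o(N))$, uniformly in $K$.

We say that vectors $\varphi^N$ converge to a continuous function $\varphi$ if $\max_k|\varphi_k^N-\varphi(k/N)|\to0$.

**Lemma 2.** *If $x_N\to x$ and $\varphi^N\to\varphi$, then $G_N\varphi^N\to G\varphi$ on $1\le K\le N-1$. Moreover, $T_N\varphi^N\to T\varphi$, where $T\varphi(z)=\int_0^z\varphi+b(z)G\varphi(z)$.*

*Proof.* Consider a chain on $\{1,\dots,N-1\}$ that moves up at rate $(N-K-1)p_K$ and down at rate $(K-1)q_{K-1}$. Stop it at rate $p_K$ with reward $\varphi^N_K$, and at rate $q_{K-1}$ with reward $\varphi^N_{K-1}$. Its expected reward solves (2). The total stopping rate tends to one uniformly.

We now use Kurtz's fluid-limit argument [15]. Without stopping, $K_t/N$ has drift $b(K_t/N)+o(1)$, and its martingale part has variance at most $t/N$. Since $b$ is Lipschitz, the inequalities of Doob and Gronwall show that $K_t/N-Z_t(K_0/N)\to0$ in probability. The convergence is uniform in $K_0$ and on bounded time intervals. Integrating over the stopping time gives the first claim.

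The function $G\varphi$ is continuous by dominated convergence. The second claim follows from $p(1-z)-(1-p)z=b$. ∎

Suppose now that $x_N\to x$ and that the law of $K/N$ converges to $\nu$. At a phase, $b=0$ and hence $G\varphi=\varphi$. Thus (3), (P3) and Lemma 2 give

$$D_N(x_N)\to\int v\,d\nu+\operatorname{Cov}_\nu(W,F). \tag{12}$$

*Proof of Theorem 1.* Since $F$ is constant on the phases, the covariance in (12) vanishes. The entropy is then also constant on them, so there is either one phase or a pair $z,1-z$. In the latter case $x>0$, and

$$v(z)=x^{-2}z(1-z)\log^2\frac z{1-z} \tag{13}$$

takes the same value at both. Every subsequential limit in (12) therefore equals $v(z)$. ∎

### Singular points at a tipping point

*Proof of Theorem 2.* By (P1) and (P2), all phases are close to $z_1$ for $x$ slightly below $x_c$, and close to $z_2$ for $x$ slightly above. Choose a compact interval $I$ around $x_c$ so small that the right side of (12) is positive for every $x\in I\setminus\{x_c\}$ and every $\nu$ supported on its phases.

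Let $w_N(x)$ be the $\mu$-probability that $K/N$ is closer to $z_1$ than to $z_2$. For small $I$, if $x_N\to x\in I$, then $w_N(x_N)$ tends to 1 when $x<x_c$ and to 0 when $x>x_c$. If $x_N\to x_c$ and $w_N(x_N)\to w$, then (12) gives $D_N(x_N)\to J(w)$.

We have $J(0),J(1)>0$ and

$$\frac{J(w)}{w(1-w)}=\frac{v_1}{1-w}+\frac{v_2}{w}-\Lambda .$$

The minimum of this expression is $(\sqrt{v_1}+\sqrt{v_2})^2-\Lambda$. In case (a), all subsequential limits of $D_N(x_N)$ with $x_N\in I$ are therefore positive. This proves (a).

For (b) we need derivatives. Let $g=G_N\Delta$ and write (2) as

$$(p_K+q_{K-1})g_K-(N-K-1)p_K(g_{K+1}-g_K)-(K-1)q_{K-1}(g_{K-1}-g_K)=p_K\Delta_K+q_{K-1}\Delta_{K-1}.$$

The vector $\partial_xg$ solves the same system with a right side of size

$$O(1)+O(N)\max_{1\le K\le N-2}|g_{K+1}-g_K|.$$

This is $o(N)$, because $g$ converges to a continuous function. Since $p_K+q_{K-1}\to1$, evaluating the system where $|\partial_xg_K|$ is largest gives $\|\partial_xg\|=o(N)$.

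For any observable $\theta_K(x)$, equation (1) gives

$$\frac1N\frac{d}{dx}\mathbb E_\mu\theta=\operatorname{Cov}_\mu(\theta,\Phi/N)+\frac1N\mathbb E_\mu\partial_x\theta .$$

Apply this to the indicator defining $w_N$ and to each expectation occurring in (3). If $x_N\to x_c$ and $w_N(x_N)\to w$, the expectation tends to $w\theta(z_1)+(1-w)\theta(z_2)$, where $\theta(z)$ is the limiting observable. Its scaled derivative tends to $-Lw(1-w)(\theta(z_1)-\theta(z_2))$. By the product rule,

$$w_N'(x_N)/N\to-Lw(1-w),\qquad D_N'(x_N)/N\to-Lw(1-w)J'(w). \tag{14}$$

Fix $\eta>0$ with $\eta<w_-<w_+<1-\eta$, and let $I_N=\{x\in I:\eta\le w_N(x)\le1-\eta\}$. The argument for (a) shows that $D_N>0$ on $I\setminus I_N$ for large $N$.

The sets $I_N$ shrink to $x_c$, so (14) implies $w_N'<0$ on $I_N$ for large $N$. Hence $I_N$ is an interval on which $w_N$ decreases from $1-\eta$ to $\eta$. Regarded as a function of $w_N$ on this interval, $D_N$ converges to $J$ in $C^1$, by (12), (14) and compactness.

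Both roots of $J$ are simple. Thus $D_N$ has exactly two zeros, at which $w_N$ tends first to $w_+$ and then to $w_-$. Since $J'(w_+)>0>J'(w_-)$, equation (14) gives their stability types. Integrating its first relation gives their distance. ∎

*Proof of Theorem 3.* Take $x_N=x_N^*$ and fix a small complex $\delta$. By Lemma 2, the uniformly convergent series (9) converges term by term. Its limit is a continuous function $\varphi$ satisfying

$$\varphi=\varepsilon\,(U+b\,G\varphi),\qquad U(z)=1+\int_0^z\varphi,$$

where $\varepsilon(z)$ is the limit of (8).

At a phase we have $G\varphi=\varphi=\varepsilon U$, so $h$ tends to $U(z)[1+(a-z)\varepsilon(z)]$. Conditional on that phase, the mutant therefore cooperates with limiting probability

$$z+z(1-z)\varepsilon(z)=\sigma((x_c+\delta)\Delta(z)).$$

Put $V_i(\delta)=f_0(z_i)+\sigma((x_c+\delta)\Delta(z_i))\Delta(z_i)$. Then (11) converges to

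$$\omega V_1+(1-\omega)V_2,\qquad \omega=\frac{w_1e^{\ell}}{w_1e^{\ell}+w_2},\qquad \ell=\log\frac{U(z_1)}{U(z_2)}. \tag{15}$$

Since $\varphi=\delta\Delta+O(\delta^2)$, expansion (8) yields

$$\ell=\int_{z_2}^{z_1}\varepsilon\Big(1+\frac{b\,G\varphi}{U}\Big)dz=-L\delta+\tfrac12Q\delta^2+O(\delta^3).$$

This is (6). At $\delta=0$ we obtain

$$V_i=W(z_i),\qquad V_i'=v_i,\qquad V_i''=v_i(1-2z_i)\Delta(z_i),$$

$$\omega'=-Lw_1w_2,\qquad \omega''=w_1w_2\big[Q+(w_2-w_1)L^2\big].$$

Also, $J(w_1)=0$ means that $w_1w_2(W(z_1)-W(z_2))=\bar v/L$. The second derivative of (15) is therefore $\Gamma$.

The functions (11) are holomorphic and uniformly bounded. By Vitali's theorem, their second derivatives converge to $\Gamma$. By Cauchy's estimates, their third derivatives are uniformly bounded near zero. For $\Gamma<0$, Taylor's theorem gives the neighborhood independent of $N$. ∎

### Pairwise and majority games

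*Proof of Corollary 1.* Here $\Delta$ is affine and $\Delta(1/2)=(A-B)/2$. At $x=0$, the only phase is $1/2$. Let $x>0$ and, by symmetry, assume $A>B$. Then

$$\psi_x(z)-\psi_x(1-z)=x(2z-1)\Delta(1/2),$$

so all phases lie in $[1/2,1)$. On this interval, $\psi_x'=x\Delta-\log\frac z{1-z}$ is strictly concave, starts positive and tends to $-\infty$. The phase is therefore unique, and Theorem 1 applies. ∎

*Proof of Theorem 4.* Sampling teammates without replacement converges uniformly to binomial sampling. With $\rho(z)=\binom{2m}{m}z^m(1-z)^m=P'(z)/d$, we get

$$\Delta=\rho-c,\qquad F=P/d-cz,\qquad W=P-cz.$$

Note that $1/d\le c_0<\rho(1/2)$.

**Step 1: the first tipping point.** For $c<\rho(1/2)$, the function $\Delta$ has two zeros $\xi<1/2<\zeta=1-\xi$, and is positive between them. For $x>0$, a critical point of $\psi_x$ lies either in $(0,\xi)$ or in $(1/2,\zeta)$. We call these points *low* and *high*.

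There is exactly one high point, and it is a local maximum, because $\psi_x$ is strictly concave on $[1/2,1)$. It has $S>S(\zeta)$. Every low point has $F<0$ and $S<S(\zeta)$.

If $c\le c_0$, then $F(\zeta)\ge0$. Low points then have $\psi_x<\psi_x(\zeta)$, so there is no tipping point. This proves (a).

If $c_0<c<\rho(1/2)$, then $F<0$ on $(0,1]$. Phases are therefore low for large $x$, while they are high for small $x$. By (P1) and (P2), there is a unique $x_c$ with both a high phase $z_1$ and a low phase $z_2$. Below $x_c$ the high phase is the only one, and above $x_c$ all phases are low. Hence $x_c$ is the first tipping point.

**Step 2: costs near $c_0$.** Let $c\downarrow c_0$. In limits, $\xi,\zeta,F,\Delta$ refer to $c=c_0$, where $F\le0$ vanishes only at $0$ and $\zeta$.

By (P1) and Step 1, $x_c\to\infty$. Since $\psi_{x_c}(0)=0$, every phase has $F\ge-(\log2)/x_c$. Hence $z_1\to\zeta$, and all low phases tend to zero.

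A low phase then satisfies $z=\sigma(x_c\Delta(z))\le e^{-x_cc_0/2}$. For large $x_c$, the function $\psi''_{x_c}=x_c\Delta'-1/(z(1-z))$ is negative throughout this range. So the low phase is unique.

We have $x_cL\to S(\zeta)$ and $W(z_1)-W(z_2)\to(d-1)c_0\zeta>0$. Thus $\Lambda$ is of order $1/x_c$, whereas $v_i=O(x_c^{-2})$ by (13). Condition (4) follows.

**Step 3: stability.** Formula (7) gives

$$|L\Gamma/\bar v-Q|\le3L^2+L\|\Delta\|\to0.$$

It remains to find the limit of $Q$.

For fixed $z\in(0,\xi)$, we have $b(z)\to-z$ and $Z_t(z)\to ze^{-t}$. Hence $G\Delta(z)\to F(z)/z$.

For fixed $z\in(\xi,\zeta)$, we have $b(z)\to1-z$. The trajectory increases toward $z_1$, so $Z_t(z)\to\min\{1-(1-z)e^{-t},\zeta\}$. Since $F(\zeta)=\Delta(\zeta)=0$, we get $G\Delta(z)\to-F(z)/(1-z)$.

In both cases $b\,G\Delta\to-F$, and $\int_0^\zeta F\Delta=0$. Dominated convergence in (5) gives

$$Q\to Q_0=\int_0^\xi\Delta^2-\int_\xi^\zeta\Delta^2.$$

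For $d=3$, we have $c_0=3/8$ and $\Delta=-2(z-\frac14)(z-\frac34)$. Then $Q_0=\frac{19}{1920}-\frac1{240}>0$.

For $m\ge35$, the central binomial and Chernoff bounds give

$$\rho(3/8)\le\frac{(15/16)^m}{\sqrt{\pi m}}<\frac1d,\qquad P(3/8)\le(15/16)^m<\frac18.$$

Hence $\xi>3/8$ and $\zeta-\xi<1/4$. The common area $\alpha=\int_0^\xi|\Delta|=\int_\xi^\zeta\Delta$ satisfies $\alpha\ge-F(3/8)>c_0/4$. Using $|\Delta|\le c_0$ on $[0,\xi]$ and the Cauchy–Schwarz inequality on $[\xi,\zeta]$, we obtain

$$Q_0\le c_0\alpha-\frac{\alpha^2}{\zeta-\xi}<0.$$

Theorems 1–3 now give (b).

**Step 4: teams of three.** Let $d=3$ and $\chi(z)=z(1-z)(1-2z)$. Then

$$\psi_x''=\frac{2x\chi-1}{z(1-z)}.$$

The set where this is positive is either empty or an interval containing $(3-\sqrt3)/6<0.22$. So, for every $c$, there are at most two local maxima. If there are two, the smaller lies below $0.22$.

For $3/8<c<1/2$, Step 1 therefore gives exactly one tipping point, with exactly two phases. The same argument works at $c=1/2$, with the high point equal to $1/2$. We verify (4) for all $c\in(3/8,1/2]$.

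Since $z_2$ is critical and $\Delta$ increases on $[0,1/2]$,

$$\psi_{x_c}(z_2)=x_c\big(F(z_2)-z_2\Delta(z_2)\big)-\log(1-z_2)\le-\log(1-z_2).$$

Comparison with $\psi_{x_c}(1/2)=\log2-x_c(3c-1)/6$ gives

$$x_c(3c-1)\ge6\log(2-2z_2). \tag{16}$$

Together with $3c-1\le1/2$ and $\psi''_{x_c}(z_2)\le0$, this implies $24\chi(z_2)\log(2-2z_2)\le1$. The left side is log-concave on $(0,1/2)$, and exceeds $1.01$ at both $0.1$ and $0.22$. Hence $z_2<0.1$, and in particular $W(z_2)<0$.

Write $z_1=(1+u)/2$, where $0\le u\le1/2$. Since $\Delta(z_1)\ge0$, we have $c\le(1-u^2)/2$. This and (16) give

$$x_c>\frac7{1-3u^2},\qquad W(z_1)\ge z_1^2=\frac{(1+u)^2}4.$$

Moreover,

$$S(z_1)-S(z_2)\ge\log2-u^2-S(0.1)>0.36\,(1-3u^2).$$

Multiplying the three bounds yields $x_c^2\Lambda>0.63(1+u)^2$.

By (13), $x_c\sqrt{v_i}=t_i/\cosh t_i$, where $t_i=\frac12\big|\log\frac{z_i}{1-z_i}\big|$. The maximum of $t/\cosh t$ is $0.6627\ldots<2/3$. Also, $t_1/\cosh t_1\le\tanh t_1=u$. For $0\le u\le1/2$, we conclude that

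$$x_c\sqrt\Lambda>0.79(1+u)>u+\tfrac23>x_c(\sqrt{v_1}+\sqrt{v_2}).$$

This is (4).

Finally, take a small interval around the tipping point for $c=1/2$, and increase $c$ slightly. By (P1), all phases on this interval remain near $z_1$ or $z_2$. They are near $z_1$ at its left end and near $z_2$ at its right end. Some sensitivity in between therefore has a phase of each kind, and it can have no third phase. Inequality (4) is strict and its terms are continuous in $(c,z_1,z_2)$, so it persists. This proves (c). ∎
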